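# A covering approach to rates beyond the coherent information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum channel coding theorem guarantees every rate below the coherent information of an input state. We add to this rate an explicit term that is computed from one channel use and does not depend on any dimension. The term is positive whenever, for some finite decomposition of the input, the environment has more sandwiched Rényi information than the receiver at some order $1<\alpha\le2$. The input and output entropies need only be finite. Orders below two detect gains that order two misses, and the criterion is false for $2<\alpha<3$.

Together with a second criterion for finite-dimensional channels, this proves that the dephrasure channel has superadditive coherent information whenever $0<p<1/2$ and $1-2\sqrt{p(1-p)}<q/(1-q)<(1-2p)^2$. At every positive temperature, it also gives explicit intervals of bosonic attenuators and amplifiers on which the Holevo–Werner rate is positive but smaller than the capacity without energy constraint. The guaranteed gains are numerically very small.

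## 1. Background and notation

A noisy quantum channel can generate entanglement at any rate below the coherent information of any input. This is the theorem of Lloyd, Shor and Devetak [2], which Hayden, Horodecki, Winter and Yard proved by decoupling [1, Theorem 1]. Later work has sharpened its error bounds and finite-blocklength corrections [3, 4], leaving the limiting rate unchanged. For the best input, that rate is now known to be optimal at low noise [5, 6].

In general it is not optimal. Applying the theorem to long blocks gives the capacity in principle, but does not say which block inputs help. Known improvements come from codes designed for particular channels [7, 8, 9], from singularities of the entropy [10], and from arguments at noise levels where the coherent information vanishes [5].

Here we give a larger rate for a general channel, with a single-letter test for when the increase is strict. We replace the tensor power input by a random mixture of product states. The mixture is made large enough to change the receiver's entropy very little, and small enough to lower the environment's entropy by more. Both changes may be exponentially small, so their comparison is decided by Rényi quantities rather than von Neumann entropies.

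The closest earlier work compares the two outputs quadratically. Sandwiched order two is used for converse bounds in [5, 6], and local analysis of the coherent information is the subject of [11]. The qualitative, finite-dimensional, order-two case of our theorem may overlap with the latter, and we claim no priority for that case. Our contributions are the whole range of orders with its sharp endpoint, the dimension-independent rate, and the applications in Theorem 3.

Section 2 proves a one-shot bound, and Section 3 applies it to tensor powers. Section 4 treats dephrasure and Gaussian channels. Section 5 discusses the range of orders.

Hilbert spaces are separable, and rates are in nats. A channel $\mathcal N^{A'\to B}$ has complement $\mathcal N^c$ with output $E$. Call an input $\varphi$ *admissible* if $H(\varphi)$ and $H(\mathcal N\varphi)$ are finite. Then $H(\mathcal N^c\varphi)$ is also finite, and
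$$I_c(\varphi,\mathcal N)=H(\mathcal N\varphi)-H(\mathcal N^c\varphi).$$
By concavity of entropy, a state dominated by a multiple of an admissible state is admissible. A rate $Q$ is *achievable* if $n$ uses can generate a maximally entangled state of rank at least $e^{nQ}$ with fidelity tending to one. The capacity $\mathcal Q(\mathcal N)$ is the supremum of such rates, and $\mathcal Q^{(1)}(\mathcal N)=\sup_\varphi I_c(\varphi,\mathcal N)$. We write $\pi$ for the maximally mixed qubit and $D$ for relative entropy.

If two states satisfy $\tau\le\Lambda\sigma$, then $\tau=\sigma^{1/2}R\sigma^{1/2}$ for a unique $0\le R\le\Lambda$ on the support of $\sigma$. For $\alpha>1$ put
$$K_\alpha(\tau\|\sigma)=\big\|\sigma^{1/(2\alpha)}R\,\sigma^{1/(2\alpha)}\big\|_\alpha^\alpha ,$$
where $\|\cdot\|_\alpha$ is the Schatten norm. This quantity is multiplicative under tensor products and at least one. The sandwiched Rényi divergence is $(\alpha-1)^{-1}\ln K_\alpha$, and it is at least $D(\tau\|\sigma)$, also in infinite dimension [17].

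**Theorem 1 (Coding beyond the coherent information).** *Let $\varphi=\sum_xp_x\rho_x$ be a finite decomposition of an admissible input into states satisfying $\rho_x\le\Lambda\varphi$, where $\Lambda\ge2$. For $1<\alpha\le2$ put*
$$K_B=\sum_xp_xK_\alpha(\mathcal N\rho_x\|\mathcal N\varphi),\qquad K_E=\sum_xp_xK_\alpha(\mathcal N^c\rho_x\|\mathcal N^c\varphi).$$
*Then every rate $0\le Q<I_c(\varphi,\mathcal N)+\Gamma$ is achievable, where, with $C=5\cdot10^4$,*
$$\Gamma=\sup_{n\ge1}\ \frac1{n\,\Lambda^{(\alpha-1)n}}\left[\frac{K_E^n}{C\,(n\log_2\Lambda)^3}-\frac{9K_B^n}{\alpha-1}\right]_+ .\tag{1}$$
*In particular, $\mathcal Q(\mathcal N)>I_c(\varphi,\mathcal N)$ whenever $K_E>K_B$.*

One may always take $\Lambda=\max\{2,1/\min_xp_x\}$. Orders below one are useful when the coherent information has more than one maximizer.

**Theorem 2 (Two inputs).** *Let $\mathcal N$ be finite dimensional and $I_c(\varphi',\mathcal N)\ge I_c(\varphi,\mathcal N)$. If, for some $0<\alpha<1$,*
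$$t_E:=\operatorname{Tr}(\mathcal N^c\varphi')^\alpha(\mathcal N^c\varphi)^{1-\alpha}\ >\ t_B:=\operatorname{Tr}(\mathcal N\varphi')^\alpha(\mathcal N\varphi)^{1-\alpha},$$
*then $\mathcal Q(\mathcal N)>I_c(\varphi,\mathcal N)$.*

We apply these results to two families. The *dephrasure channel* [8] is
$$\mathcal N_{p,q}(\rho)=(1-q)\big[(1-p)\rho+pZ\rho Z\big]\oplus q\operatorname{Tr}\rho .$$
The *Gaussian channel* $\mathcal G_{\eta,v}$, with $\eta>0$, acts on displacement operators by $\mathcal G_{\eta,v}^\dagger(W(\zeta))=e^{-v|\zeta|^2}W(\sqrt\eta\,\zeta)$. For $\eta\ne1$ it is an attenuator or amplifier, and $v=|1-\eta|(\bar n+\frac12)$ for a bath with $\bar n$ photons. For $\eta=1$ it adds classical noise of variance $v$. Thermal inputs of growing energy achieve the Holevo–Werner rate [13]
$$R_{\rm HW}=\ln\frac{\eta}{|1-\eta|}-g(\bar n)\quad(\eta\neq1),\qquad R_{\rm HW}=-\ln(ev)\quad(\eta=1),$$
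when it is positive. Here $g(x)=(x+1)\ln(x+1)-x\ln x$.

**Theorem 3 (Applications).**

*(a) If $0<p<\frac12$ and $1-2\sqrt{p(1-p)}<\frac q{1-q}<(1-2p)^2$, then $\mathcal Q(\mathcal N_{p,q})>\mathcal Q^{(1)}(\mathcal N_{p,q})>0$.*

*(b) Without an energy constraint, $\mathcal Q(\mathcal G_{\eta,v})>R_{\rm HW}\ge0$ if $\eta=1$ and $1/\sqrt8<v\le1/e$, or if $\eta\ne1$ and*
$$e^{g(\bar n)}\le\frac\eta{|1-\eta|}<\sqrt{2\bar n+1}\,\big(\sqrt{\bar n+1}+\sqrt{\bar n}\big).\tag{2}$$
*The interval in (2) has positive length for every $\bar n>0$.*

Superadditivity for the dephrasure channel was found in [8], and the region was enlarged numerically in [12]. Part (a) gives an interval for every $p$, reaching all the way to the point where $\mathcal Q^{(1)}$ vanishes. At $p=1/10$ it is $2/7<q<16/41$.

Gaussian channels are known to have positive capacity beyond the point where $R_{\rm HW}$ vanishes [14, 15], and Gaussian inputs can be suboptimal at low energy [16]. Part (b) gives explicit intervals on the side where $R_{\rm HW}$ is positive. For an attenuator with $\bar n=1$, it reaches $\eta\approx0.807$, where $R_{\rm HW}\approx0.064$ qubits.

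We use the original coding theorem in the following form, so that it only remains to construct good inputs.

**Lemma 1.1 (Sufficiency of one good block).** *If $\rho$ is admissible for $\mathcal N^{\otimes n}$, every $0\le Q<\frac1nI_c(\rho,\mathcal N^{\otimes n})$ is achievable for $\mathcal N$.*

This lemma and those below are proved in the Appendix.

## 2. One-shot version

Let $\{\rho_Y\}$ be a finite ensemble with admissible average $\varphi$. The definition of the Holevo information gives
$$\mathbb E\,I_c(\rho_Y,\mathcal N)=I_c(\varphi,\mathcal N)+I(Y:E)-I(Y:B).\tag{3}$$
This identity is familiar from the comparison of private and quantum capacities [2, 18]. We apply it with $Y=(X_1,\dots,X_M)$, where the $X_m$ are independent with distribution $p$, and
$$\rho_Y=\frac1M\sum_{m=1}^M\rho_{X_m}.$$

**Theorem 4 (One-shot gain).** *Under the hypotheses of Theorem 1, there is an integer $1\le M\le\Lambda$ such that*
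$$\mathbb E\,I_c(\rho_Y,\mathcal N)\ge I_c(\varphi,\mathcal N)+M^{1-\alpha}\left[\frac{K_E}{C(\log_2\Lambda)^3}-\frac{9K_B}{\alpha-1}\right].$$

The receiver is handled by a soft covering estimate. Bounds of this form are known, as are matching exponents for classical channels [19].

**Lemma 2.1.** *For every $M$, $\ I(Y:B)\le 8M^{1-\alpha}K_B/(\alpha-1)$.*

For the environment we need a bound in the other direction, and we obtain it by measuring. The next lemma uses pinching on a coarse-grained spectrum [20]. Its loss depends only on $\Lambda$.

**Lemma 2.2.** *Let $\tau\le\Lambda\sigma$ be states, with $\Lambda\ge2$ and $1<\alpha\le2$. The support of $\sigma$ has an orthonormal basis in which $P_i=\langle i|\tau|i\rangle$ and $S_i=\langle i|\sigma|i\rangle$ satisfy*
$$K_\alpha(\tau\|\sigma)\le1000\,(\log_2\Lambda)^2\sum_iP_i^\alpha S_i^{1-\alpha}.$$

**Proof of Theorem 4.** Write $k=\log_2\Lambda$, $\sigma=\mathcal N^c\varphi$ and $\tau_x=\mathcal N^c\rho_x$. Since the $X_m$ are independent, the chain rule and data processing give
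$$I(Y:E)\ge\sum_{m=1}^MI(X_m:E)=M\sum_xp_x\,D\Big(\tfrac1M\tau_x+\big(1-\tfrac1M\big)\sigma\,\Big\|\,\sigma\Big).\tag{4}$$
For each $x$, apply Lemma 2.2 to $\tau_x$ and $\sigma$, obtaining distributions $P^x$ and $S^x$. Draw $(x,i)$ with probability $p_xS^x_i$ and put $L=P^x_i/S^x_i$. Then
$$0\le L\le\Lambda,\qquad \mathbb EL^\alpha\ge\frac{K_E}{1000k^2}.\tag{5}$$

Measure each term of (4) in its own basis. The function $f(t)=t\ln t-t+1$ is nonnegative and exceeds $\frac13$ for $t\ge2$. Therefore
$$I(Y:E)\ge M\,\mathbb Ef\Big(1+\frac{L-1}M\Big)\ge\frac M3\Pr\{L\ge2M\}.\tag{6}$$

To choose $M$, split the range of $L$ into dyadic intervals:
$$\mathbb EL^\alpha\le4+16\sum_MM^\alpha\Pr\{L\ge2M\}.$$
The sum runs over the $\lfloor k\rfloor$ values $M=1,2,4,\dots$ with $2M\le\Lambda$. One of them satisfies
$$M^\alpha\Pr\{L\ge2M\}\ge\frac{\mathbb EL^\alpha}{16k}-\frac14.$$
For this $M$, (5) and (6) give
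$$I(Y:E)\ge M^{1-\alpha}\left[\frac{K_E}{48000k^3}-\frac1{12}\right].$$
Insert this bound and Lemma 2.1 into (3). The term $\frac1{12}$ is absorbed because $K_B/(\alpha-1)\ge1$. $\square$

## 3. Application to memoryless channels

On tensor powers, $K_B$ and $K_E$ grow exponentially, while the loss in Theorem 4 grows only polynomially.

**Proof of Theorem 1.** The product decomposition of $\varphi^{\otimes n}$ has parameters $\Lambda^n$, $K_B^n$ and $K_E^n$ for the channel $\mathcal N^{\otimes n}$. Suppose the bracket in (1) is positive. Theorem 4 supplies some $M\le\Lambda^n$, so that $M^{1-\alpha}\ge\Lambda^{-(\alpha-1)n}$. Hence, for at least one realization of $Y$, the quantity $\frac1nI_c(\rho_Y,\mathcal N^{\otimes n})$ exceeds $I_c(\varphi,\mathcal N)$ by at least the $n$th term of (1). This realization is admissible, and Lemma 1.1 applies.

If no bracket is positive, apply Lemma 1.1 to $\varphi$ itself. If $K_E>K_B$, the bracket is positive for all large $n$. $\square$

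For Theorem 2 we mix two tensor powers, an ansatz studied numerically in [8, 21]. We need two facts about the least error probability $p_{\rm err}$ in distinguishing states $\tau$ and $\sigma$ with priors $\epsilon$ and $1-\epsilon$:
$$\tfrac12\sum_{i,j}\min\{\epsilon P_{ij},(1-\epsilon)S_{ij}\}\ \le\ p_{\rm err}\ \le\ \epsilon^\alpha(1-\epsilon)^{1-\alpha}\operatorname{Tr}\tau^\alpha\sigma^{1-\alpha}.\tag{7}$$
The upper bound is from [22] and the lower bound from [23]. Here $P_{ij}=\lambda_i|\langle u_i|v_j\rangle|^2$ and $S_{ij}=\mu_j|\langle u_i|v_j\rangle|^2$, where $(\lambda_i,u_i)$ and $(\mu_j,v_j)$ are the eigensystems of $\tau$ and $\sigma$. These distributions tensorize, and $\sum P^\alpha S^{1-\alpha}=\operatorname{Tr}\tau^\alpha\sigma^{1-\alpha}$.

**Proof of Theorem 2.** Let $\rho=\epsilon\varphi'^{\otimes n}+(1-\epsilon)\varphi^{\otimes n}$, and let the bit $X$ label the two terms. By (3),
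$$I_c(\rho,\mathcal N^{\otimes n})\ge nI_c(\varphi,\mathcal N)+H(X|E^n)-H(X|B^n).\tag{8}$$

Let $P,S$ be the distributions in (7) for the two states on $E^n$. On their common support, $P/S$ takes at most $J=(n+1)^{|E|^2}$ values. These all lie in $[e^{-cn},e^{cn}]$ for a constant $c$. Since $\sum P^\alpha S^{1-\alpha}=t_E^n$, some value $\ell$ satisfies
$$\ell^\alpha S\{P/S=\ell\}\ge t_E^n/J.$$
Choose $\epsilon=1/(1+\ell)$, and put $w=\epsilon^\alpha(1-\epsilon)^{1-\alpha}=(1-\epsilon)\ell^{-\alpha}$. Conditional entropy is at least conditional min-entropy, which here equals $-\ln(1-p_{\rm err})\ge p_{\rm err}$. Thus (7) gives
$$H(X|E^n)\ge\tfrac12(1-\epsilon)\,S\{P/S=\ell\}\ge\frac{w\,t_E^n}{2J}.$$

Fix $t$ with $t_B<t<t_E$. The receiver's error probability is at most $wt^n$. Since $w\ge\frac12e^{-cn}$, Fano's inequality gives
$$H(X|B^n)\le wt^n\ln\frac e{wt^n}=wt^n\,O(n).$$
For large $n$ the difference in (8) is therefore positive. Lemma 1.1 completes the proof. $\square$

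## 4. Application to dephrasure and Gaussian channels

For the dephrasure channel put
$$\kappa=\frac q{1-q},\qquad b=2\sqrt{p(1-p)},\qquad c=1-2p,$$
so that $b^2+c^2=1$. Describe an input by its Bloch component $z$ and the squared length $u$ of its other two components. The complement is $(1-q)\omega_z\oplus q\rho$, where $\omega_z$ has Bloch vector $(bz,0,c)$. If $s(t)$ is the entropy of a qubit with squared Bloch length $t$, then
$$\frac{I_c(\rho,\mathcal N_{p,q})}{1-q}=s(z^2+c^2u)-s(c^2+b^2z^2)-\kappa\,s(z^2+u).\tag{9}$$
We also write
$$\gamma(t)=-2s'(t)=\frac{\operatorname{artanh}\sqrt t}{\sqrt t}=\int_0^1\frac{dx}{1-tx^2}.$$

**Lemma 4.1.** *Let $0<p<\frac12$ and $\kappa<c^2$. The maximum of (9) is positive and is attained with $u=0$ and $0\le z<1$. If also $1-\kappa\ge b^2\gamma(c^2)$, it is attained at $\pi$.*

**Proof of Theorem 3(a).** Take a maximizer $\varphi$ as in Lemma 4.1.

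Suppose first that $z=0$, and decompose $\varphi=\pi$ in the computational basis. The states $\omega_{\pm1}$ are pure, with amplitudes $(\sqrt{1-p},\pm\sqrt p)$, and $\omega_0=\operatorname{diag}(1-p,p)$. Hence
$$K_B=q+(1-q)2^{\alpha-1},\qquad K_E=q\,2^{\alpha-1}+(1-q)\big(p^{1/\alpha}+(1-p)^{1/\alpha}\big)^\alpha.\tag{10}$$
At $\alpha=2$ we have $K_E-K_B=(1-q)(\kappa-1+b)>0$, and Theorem 1 applies.

Suppose instead that $0<z<1$, and put $y=\sqrt{1-z^2}$. Stationarity in $z$ gives
$$(1-\kappa)\,\gamma(1-y^2)=b^2\gamma(1-b^2y^2).$$
The function $(1+y)\gamma(1-y^2)$ is strictly decreasing in $y$, since at $y=\operatorname{sech}\theta$ it equals $\theta\coth(\theta/2)$. Comparing its values at $by$ and $y$ gives
$$1-\kappa>\frac{b^2(1+y)}{1+by}.\tag{11}$$

Reversing the sign of $z$ gives a second maximizer $\varphi'$. We apply Theorem 2 with $\alpha=\frac12$. Since $\det\omega_{\pm z}=b^2y^2/4$,
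$$\sqrt{\omega_{\pm z}}=\frac{\omega_{\pm z}+by/2}{\sqrt{1+by}},\qquad \operatorname{Tr}\sqrt{\omega_z}\sqrt{\omega_{-z}}=1-\frac{b^2z^2}{1+by}.$$
We have $t_B=q+(1-q)y$ and $t_E=qy+(1-q)\operatorname{Tr}\sqrt{\omega_z}\sqrt{\omega_{-z}}$. Consequently
$$t_E-t_B=(1-q)(1-y)\left[1-\kappa-\frac{b^2(1+y)}{1+by}\right],$$
which is positive by (11). $\square$

For Gaussian channels the gain must survive the limit of infinite input energy. This is where we need (1) to be independent of dimension. Let $\varphi_a$ be the thermal state with $a-\frac12$ photons, purified by a two-mode squeezed vacuum $\varphi_a^{AA'}$. Put
$$O=\frac{W_A(1)-W_A(-1)}{2i},\qquad\rho_\pm=\operatorname{Tr}_A\big[(1\pm O)\varphi_a^{AA'}\big].$$
The operator $O$ is a Hermitian contraction of mean zero. Thus $\varphi_a=\frac12(\rho_++\rho_-)$ is a decomposition with $\Lambda=2$.

**Lemma 4.2.** *Take $\alpha=2$, $v>0$, and let $a\to\infty$. Then $I_c(\varphi_a,\mathcal G_{\eta,v})\to R_{\rm HW}$, and*
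$$K_B\to1+\tfrac12e^{-2\kappa_B},\qquad K_E\to1+\tfrac12e^{-2\kappa_E},$$
*where*
$$\kappa_B=\frac v\eta,\qquad\kappa_E=\begin{cases}\dfrac\eta{2|1-\eta|}\big(\sqrt{\bar n+1}-\sqrt{\bar n}\big)^2,&\eta\ne1,\\[2mm] \dfrac1{8v},&\eta=1.\end{cases}$$

**Proof of Theorem 3(b).** For $\eta\neq1$, the condition $\kappa_E<\kappa_B$ is the right-hand inequality of (2). For $\eta=1$ it is $v>1/\sqrt8$. Fix an $n$ for which the bracket in (1) is positive at the limiting values of $K_B$ and $K_E$. Apply Theorem 1 with this $n$ and let $a\to\infty$. This gives $\mathcal Q(\mathcal G_{\eta,v})>R_{\rm HW}$. The other inequality in each hypothesis says that $R_{\rm HW}\ge0$.

It remains to show that the interval has positive length. Let $F(\bar n)$ be the logarithm of the ratio of the right side of (2) to the left side. Then $F(0)=0$ and $F(\infty)=\ln(\sqrt8/e)>0$. With $x=1/(2\bar n+1)$,
$$F'(\bar n)=x+\frac x{\sqrt{1-x^2}}-2\operatorname{artanh}x.$$
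The right side vanishes at $x=0$ and tends to $+\infty$ as $x\to1$. Its derivative in $x$ is $(w-1)(w^2-w-1)$, where $w=(1-x^2)^{-1/2}$. The right side is therefore first negative and then positive as $x$ increases. So $F$ first increases and then decreases in $\bar n$, and it is positive for all $\bar n>0$. $\square$

## 5. Final remarks

We have shown that the coherent information of an admissible input can equal the capacity only if $K_B\ge K_E$ for every finite decomposition and every order in $(1,2]$. This range cannot be reduced to its endpoint, nor extended past it.

**Proposition 5.1.** *There are finite-dimensional channels with qubit input that have the following properties.*

*(i) For the first, $\pi$ maximizes the coherent information, and a decomposition of $\pi$ has $K_E>K_B$ at $\alpha=\frac32$. Yet at $\alpha=2$, every decomposition of $\pi^{\otimes n}$ has $K_E\le K_B$, for every $n$.*

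*(ii) For the second, $\mathcal Q(\mathcal N)=I_c(\pi,\mathcal N)$, although a decomposition of $\pi$ has $K_E>K_B$ for all $2<\alpha<3$.*

The examples are constructed in the Appendix.

For a qubit Pauli channel, decomposing $\pi$ in the computational basis gives
$$K_B=2^{\alpha-1}\big[(p_I+p_Z)^\alpha+(p_X+p_Y)^\alpha\big],$$
$$K_E=\big(p_I^{1/\alpha}+p_Z^{1/\alpha}\big)^\alpha+\big(p_X^{1/\alpha}+p_Y^{1/\alpha}\big)^\alpha .$$
For depolarizing noise of total error probability $p$ and $\alpha=2$, the inequality $K_E>K_B$ becomes $5x^3+x^2+3x>1$, where $x^2=p/(3-3p)$. Hashing is thus suboptimal for $p\ge0.1839$, although its rate stays positive until $p\approx0.1893$. This is an instance of the order-two case discussed in Section 1; compare [11] and the single-check codes of [9].

In all these examples the block length needed in (1) is large, and the guaranteed gain is exponentially small in it. The results locate where the coherent information fails to be optimal, but do not estimate the true gap well. We have also not shown that the boundaries in Theorem 3 are the exact limits of superadditivity. For the depolarizing channel, hashing is optimal at least for $p\le0.0444$ [5]. It would be interesting to know whether it remains optimal up to the order-two threshold.

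## Appendix

**Proof of Lemma 1.1.** By grouping channel uses into blocks, it suffices to treat $n=1$. In finite dimension the statement is [1, Theorem 1].

In general, let $\rho_k$ be the normalized truncation of $\rho$ to its $k$ largest eigenvalues. Let $\mathcal C_k$ compress $B$ onto its first $k$ basis vectors and send the remaining weight to the first of them. On the support of $\rho_k$, the channel $\mathcal C_k\circ\mathcal N$ is finite dimensional and can be simulated with $\mathcal N$.

The corresponding reference–output states converge in trace norm. In the formula $I_c=I(A:B)-H(A)$, the first term is lower semicontinuous and the second converges. Hence $\liminf_kI_c(\rho_k,\mathcal C_k\circ\mathcal N)\ge I_c(\rho,\mathcal N)$. $\square$

**Proof of Lemma 2.1.** We use the Clarkson–McCarthy inequality [24], valid for $1\le\alpha\le2$:
$$\|U+V\|_\alpha^\alpha+\|U-V\|_\alpha^\alpha\le2\|U\|_\alpha^\alpha+2\|V\|_\alpha^\alpha.\tag{12}$$
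Put $\sigma=\mathcal N\varphi$, and write $\mathcal N\rho_x=\sigma^{1/2}R_x\sigma^{1/2}$ and $G_x=\sigma^{1/(2\alpha)}R_x\sigma^{1/(2\alpha)}$. The mean of $G_x$ is $U=\sigma^{1/\alpha}$. Let $V=\frac1M\sum_mG_{X_m}-U$.

By Hölder's inequality, $\|U-V\|_\alpha\ge\operatorname{Tr}(U-V)\sigma^{1-1/\alpha}=1$. Thus (12) gives $K_\alpha(\mathcal N\rho_Y\|\sigma)\le1+2\|V\|_\alpha^\alpha$, and so
$$I(Y:B)=\mathbb E\,D(\mathcal N\rho_Y\|\sigma)\le\frac2{\alpha-1}\,\mathbb E\|V\|_\alpha^\alpha.$$
Symmetrize with independent uniform signs $s_m$, and then apply (12) to one sign at a time:
$$\mathbb E\|V\|_\alpha^\alpha\le\frac{2^\alpha}{M^\alpha}\,\mathbb E\Big\|\sum_ms_mG_{X_m}\Big\|_\alpha^\alpha\le4M^{1-\alpha}K_B.\qquad\square$$

**Proof of Lemma 2.2.** Let $G=\sigma^{1/(2\alpha)}R\sigma^{1/(2\alpha)}$. For $k\ge0$, let $\Pi_k$ be the spectral projection of $\sigma$ for $(e^{-k-1},e^{-k}]$. Then $\sum_ke^{-k}\operatorname{rank}\Pi_k\le e$. For $j\ge0$ put $G_j=\sum_k\Pi_{k+j}G\Pi_k$. Its blocks have mutually orthogonal domains and ranges, so
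$$\|G_j\|_\alpha^\alpha=\sum_k\|\Pi_{k+j}G\Pi_k\|_\alpha^\alpha.$$

We bound this sum in two ways. Since $G\ge0$, Hölder's inequality gives
$$\|\Pi_lG\Pi_k\|_\alpha^2\le\|\Pi_lG\Pi_l\|_\alpha\|\Pi_kG\Pi_k\|_\alpha.$$
By Cauchy–Schwarz, $\|G_j\|_\alpha\le\|G_0\|_\alpha$. On the other hand, $R\le\Lambda$ gives
$$\|\Pi_{k+j}G\Pi_k\|_\alpha^\alpha\le\Lambda^\alpha e^{-k-j/2}\operatorname{rank}\Pi_k,$$
so $\|G_j\|_\alpha\le\Lambda e^{(2-j)/4}$ for $j\ge2$.

Also $\|G_0\|_\alpha\ge\operatorname{Tr}G_0\sigma^{1-1/\alpha}=1$. Summing $G=G_0+\sum_{j\ge1}(G_j+G_j^\dagger)$, we obtain
$$\frac{\|G\|_\alpha}{\|G_0\|_\alpha}\le1+2\int_0^\infty\min\{1,\Lambda e^{(2-t)/4}\}\,dt=13+8\ln\Lambda.$$

Now choose a basis that diagonalizes each $\Pi_k\tau\Pi_k$ within the range of $\Pi_k$. In block $k$, the eigenvalues of $\sigma$ exceed $e^{-k-1}$, and $S_i\le e^{-k}$. Therefore
$$\|\Pi_kG\Pi_k\|_\alpha^\alpha\le e^{(\alpha-1)(k+1)}\sum_{i\in\text{block }k}P_i^\alpha\le e\sum_{i\in\text{block }k}P_i^\alpha S_i^{1-\alpha}.$$
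Sum over $k$, and use $e(13+8\ln\Lambda)^2\le1000(\log_2\Lambda)^2$ for $\Lambda\ge2$. $\square$

**Proof of Lemma 4.1.** The derivative of (9) in $u$ has the sign of $\kappa\gamma(z^2+u)-c^2\gamma(z^2+c^2u)$. The integral formula shows that $\gamma$ is increasing and log-convex. Hence $\gamma(z^2+u)/\gamma(z^2+c^2u)$ increases with $u$, and the derivative can change sign only from negative to positive. For fixed $z$, the maximum is thus at $u=0$ or at a pure state, where $I_c=0$.

For $u=0$ and $w=1-z^2\to0$, expression (9) is asymptotic to $(c^2-\kappa)\frac w4\ln\frac1w>0$. This proves the first claim.

For the second, substitute $x'=bx/\sqrt{1-c^2x^2}$ in the integral for $\gamma$:
$$\gamma(c^2+b^2t)=\int_0^1\frac{dx'}{(1-tx'^2)\sqrt{b^2+c^2x'^2}}\le\gamma(t)\,\gamma(c^2).$$
The last step is Chebyshev's integral inequality for an increasing and a decreasing function. At $u=0$, the derivative of (9) in $z$ is $z[b^2\gamma(c^2+b^2z^2)-(1-\kappa)\gamma(z^2)]$. Under the additional hypothesis this is nonpositive for $z\ge0$. $\square$

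**Proof of Lemma 4.2.** Write $r(\nu)=\sqrt{\nu^2-1/4}$. Wick's theorem gives, for the thermal state $\varphi_\nu$,
$$\operatorname{Tr}\big[\varphi_\nu^{1/2}W(\xi)\varphi_\nu^{1/2}W(\zeta)\big]=\exp\big(-\nu|\xi|^2-\nu|\zeta|^2-2r(\nu)\operatorname{Re}\xi\bar\zeta\,\big).\tag{13}$$
In this proof put $b=\eta a+v$ and $c=\sqrt\eta\,r(a)$. The reference–output state $\omega^{AB}$ has characteristic function
$$\exp\big(-a|\xi|^2-b|\zeta|^2+2c\operatorname{Re}\xi\zeta\big).$$

*The receiver.* Let $\mu=c/r(b)$. Comparing characteristic functions by means of (13) gives
$$\operatorname{Tr}_A[W_A(\pm1)\omega]=e^{-a+b\mu^2}\varphi_b^{1/2}W(\mp\mu)\varphi_b^{1/2}.$$
A second use of (13) yields
$$K_B=1+e^{-2a}\sinh\big(2c^2/r(b)\big).$$
Since $a-c^2/r(b)\to v/\eta$, this has the stated limit.

*The environment.* Write the global pure state as $\sum_i\sqrt{s_i}\,|u_i\rangle^{AB}|i\rangle^E$, with marginal $\sigma$ on $E$. The two states of the environment are $\sigma^{1/2}(1\pm O')\sigma^{1/2}$, where $O'_{ij}=\langle u_j|O|u_i\rangle$. Hence
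$$K_E=1+\operatorname{Tr}\omega^{1/2}O\,\omega^{1/2}O.$$
The state $\omega$ is obtained from a thermal product $\varphi_{\nu_1}\otimes\varphi_{\nu_2}$ by two-mode squeezing with some parameter $t$. Matching covariances gives
$$\nu_1-\nu_2=(1-\eta)a-v,\qquad\nu_1\nu_2=av+\frac\eta4,\qquad\cosh2t=\frac{a+b}{\nu_1+\nu_2}.\tag{14}$$
In particular, $a=\nu_1\cosh^2t+\nu_2\sinh^2t$. Undoing the squeezing turns $W_A(1)$ into a product of displacements of moduli $\cosh t$ and $\sinh t$. By (13),
$$K_E=1+e^{-2a}\sinh(2a-2\kappa_a),$$
where
$$\kappa_a=\big(\nu_1-r(\nu_1)\big)\cosh^2t+\big(\nu_2-r(\nu_2)\big)\sinh^2t.$$

Note that $\nu-r(\nu)\sim1/(8\nu)$ for large $\nu$. From (14) we read off three cases.

- If $\eta<1$, then $\nu_1\sim(1-\eta)a$, $\nu_2\to\bar n+\frac12$ and $\sinh^2t\to\eta/(1-\eta)$.
- If $\eta>1$, then $\nu_2\sim(\eta-1)a$, $\nu_1\to\bar n+\frac12$ and $\cosh^2t\to\eta/(\eta-1)$.
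- If $\eta=1$, then $\nu_1,\nu_2\sim\sqrt{av}$ and $\cosh2t\sim\sqrt{a/v}$.

In each case $\kappa_a\to\kappa_E$. Finally, $I_c=g(b-\frac12)-g(\nu_1-\frac12)-g(\nu_2-\frac12)$. Since $g(x)=\ln(ex)+o(1)$, the same asymptotics give $I_c\to R_{\rm HW}$. $\square$

**Proof of Proposition 5.1.** Both examples are flagged mixtures of channels. For such a mixture, $I_c$, $K_B$ and $K_E$ are the weighted averages of their values on the branches.

(i) For small $\epsilon>0$, put $\beta=2\sqrt{\epsilon(1-\epsilon)}$ and
$$\mathcal N=\beta\,\mathcal N_{1/10,\,1/3}\oplus(1-\beta)\,\mathcal N_{\epsilon,\,1/2}^{\,c}.$$
The input $\pi$ is optimal for the first branch by Lemma 4.1, because $b^2\gamma(c^2)=0.45\ln3<\frac12=1-\kappa$. The second branch is degradable, since $\mathcal N_{\epsilon,1/2}$ is a post-processing of the half-erasure channel and hence antidegradable. Its coherent information is therefore concave. It is also invariant under Pauli conjugation, so $\pi$ is optimal for this branch too.

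Take $\alpha=\frac32$ in (10). On the first branch,
$$3(K_E-K_B)=2\big(0.1^{2/3}+0.9^{2/3}\big)^{3/2}-1-\sqrt2>0.04.$$
On the second, $|K_E-K_B|=O(\epsilon^{2/3})=o(\beta)$. Thus $K_E>K_B$ for the mixture when $\epsilon$ is small.

At order two, the dephrasure channel with reference input $\pi$ has the following values of $K_2$ at $B$ and $E$ respectively:
$$1+(1-q)(z^2+c^2u),\qquad1+q(z^2+u)+(1-q)bz^2.$$
For the mixture, the receiver's value minus the environment's is therefore
$$\beta\Big(-\frac{z^2}{15}+\frac{7u}{75}\Big)+\frac{1-\beta}2\big(\beta z^2+\beta^2u\big),$$
which is nonnegative for small $\beta$. Both quadratic forms $K_2$ are diagonal in the Pauli basis, and each coefficient at $B$ is at least the corresponding one at $E$. On $n$ uses the coefficients multiply, so the inequality persists.

(ii) Fix $0<\lambda<1$. Two channels $\mathcal S$ and $\mathcal T$ both measure $Z$, with outcome $X=\pm1$. The first outputs a sign $S$ with $\mathbb E[S|X]=\lambda X$. The second outputs $T=X$ with probability $\lambda^2$, and $T=0$ otherwise. Put
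$$\mathcal N=\tfrac12\mathcal S^c\oplus\tfrac12\mathcal T.$$

Decompose $\pi$ in the computational basis. Both $\mathcal S^c$ and $\mathcal T^c$ map the two basis states to orthogonal states, so their contributions cancel. What remains is
$$2(K_E-K_B)=\psi(\lambda^2)-(1-\lambda^2)\psi(0)-\lambda^2\psi(1),$$
where
$$\psi(t)=\frac{(1+\sqrt t)^\alpha+(1-\sqrt t)^\alpha}2=\sum_{k\ge0}\binom\alpha{2k}t^k.$$
For $2<\alpha<3$, all coefficients with $k\ge2$ are negative. Thus $\psi$ is strictly concave and $K_E>K_B$.

To find the capacity we match moments of observables, in the spirit of [26]. Kosaki's formula [25] states that
$$D(\tau\|\sigma)=\sup\Big\{\ln m-\int_{1/m}^\infty\Big(\operatorname{Tr}\tau(1-V_t)^\dagger(1-V_t)+\frac1t\operatorname{Tr}\sigma V_tV_t^\dagger\Big)\frac{dt}t\Big\}.$$
The supremum is over positive integers $m$ and step functions $V_t$ with finitely many values in the algebra of observables.

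Let $F$ be a finite-dimensional reference. An element of the classical–quantum algebra on $SF$ has the form $V=U_0+SU_1$, with $U_0,U_1$ acting on $F$. Replace it by $U_0+(T/\lambda)U_1$ on $TF$. Given $X$, the variables $S$ and $T/\lambda$ have the same first and second moments. The expectations of $V$, $V^\dagger V$ and $VV^\dagger$ are therefore unchanged. Hence, for all states $\rho,\rho'$ on $A'F$,
$$D(\mathcal S\rho\|\mathcal S\rho')\le D(\mathcal T\rho\|\mathcal T\rho').\tag{15}$$

Write $\delta(F)=H(S|F)-H(T|F)$. Taking $\rho'=\pi\otimes\rho^F$ in (15) gives
$$\delta(F)\ge\delta_0:=H(\mathcal S\pi)-H(\mathcal T\pi).$$
Applying (15) to the states conditioned on $X$ and their average gives $I(X:SF)\le I(X:TF)$, that is,
$$\delta(F)\le\delta_1:=H(S|X)-H(T|X).$$
The constants $\delta_0$ and $\delta_1$ depend only on $\lambda$.

If $F'$ purifies $\rho^{A'F}$, the outputs of $\mathcal N$ satisfy
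$$H(B|F)-H(E|F)=\tfrac12\big[\delta(F')-\delta(F)\big]\le\tfrac12(\delta_1-\delta_0).\tag{16}$$
Equality holds for input $\pi$ and trivial $F$, so the right side is $I_c(\pi,\mathcal N)$. On $n$ uses, telescope as in [27], with $F_i=B_1\cdots B_{i-1}E_{i+1}\cdots E_n$. By (16),
$$H(B^n)-H(E^n)=\sum_{i=1}^n\big[H(B_i|F_i)-H(E_i|F_i)\big]\le nI_c(\pi,\mathcal N).$$
The formula $\mathcal Q(\mathcal N)=\lim_n\frac1n\mathcal Q^{(1)}(\mathcal N^{\otimes n})$ from [2] now gives $\mathcal Q(\mathcal N)=I_c(\pi,\mathcal N)$. $\square$

## References

1. P. Hayden, M. Horodecki, A. Winter, J. Yard, *A decoupling approach to the quantum capacity*, Open Syst. Inf. Dyn. 15 (2008).
2. S. Lloyd, Phys. Rev. A 55 (1997); P. W. Shor, MSRI lecture (2002); I. Devetak, IEEE Trans. Inf. Theory 51 (2005).
3. F. Dupuis, M. Berta, J. Wullschleger, R. Renner, Commun. Math. Phys. 328 (2014); M. Tomamichel, M. Berta, J. M. Renes, Nat. Commun. 7 (2016).
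4. M. Berta, H.-C. Cheng, Y. Yao, arXiv:2602.17430; H.-C. Cheng, arXiv:2610.40358.
5. S. Bhalerao, L. Lami, F. Leditzky, D. Leung, F. A. Mele, G. Smith, M. Tomamichel, *Single-letter quantum capacity of low-noise channels*, arXiv:2612.22841.
6. H. Mao, K. Fang, *Quantum capacity of all low-noise channels: exact solution and high orders*, arXiv:2612.20522.
7. D. P. DiVincenzo, P. W. Shor, J. A. Smolin, Phys. Rev. A 57 (1998).
8. F. Leditzky, D. Leung, G. Smith, *Dephrasure channel and superadditivity of coherent information*, Phys. Rev. Lett. 121 (2018).
9. T. Kann, M. R. Bloch, S. Kudekar, R. Urbanke, arXiv:2601.15505.
10. V. Siddhu, *Entropic singularities give rise to quantum transmission*, Nat. Commun. 12 (2021).
11. *Single-letter quantum capacity and the limits of local analysis*, arXiv:2612.25093.
12. V. Siddhu, R. B. Griffiths, arXiv:2003.00583.
13. A. S. Holevo, R. F. Werner, Phys. Rev. A 63 (2001).
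14. F. A. Mele, G. Catalano, M. Fanizza, V. Giovannetti, L. Lami, arXiv:2607.27449.
15. *Quantum capacity of qubit channels in Gaussian-land*, arXiv:2612.35474.
16. *Near-optimality and exact optimality of thermal encoding over bosonic thermal-loss channels*, arXiv:2612.27473.
17. M. Müller-Lennert et al., J. Math. Phys. 54 (2013); M. M. Wilde, A. Winter, D. Yang, Commun. Math. Phys. 331 (2014). For infinite dimension: M. Berta, V. B. Scholz, M. Tomamichel, Ann. Henri Poincaré 19 (2018); A. Jenčová, Ann. Henri Poincaré 19 (2018).
18. S. Watanabe, Phys. Rev. A 85 (2012).
19. M. Hayashi, *Quantum wiretap channel with non-uniform random number and its exponent and equivocation rate of leaked information*, IEEE Trans. Inf. Theory 61 (2015); M. Bastani Parizi, E. Telatar, N. Merhav, ibid. 63 (2017); H.-C. Cheng, L. Gao, ibid. 70 (2024).
20. M. Tomamichel, M. Hayashi, IEEE Trans. Inf. Theory 59 (2013).
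21. S. Bhalerao, F. Leditzky, *Improving quantum communication rates with permutation-invariant codes*, preprint (2025).
22. K. M. R. Audenaert et al., Phys. Rev. Lett. 98 (2007).
23. M. Nussbaum, A. Szkoła, Ann. Statist. 37 (2009).
24. C. A. McCarthy, Israel J. Math. 5 (1967).
25. H. Kosaki, J. Operator Theory 16 (1986).
26. C. Zhu, X. Wang, *Quantum incapacity from observable shadows*, arXiv:2607.24693.
27. A. Winter, D. Yang, *Potential capacities of quantum channels*, IEEE Trans. Inf. Theory 62 (2016).
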